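# Efficient estimation and jackknife confidence sets for observations from mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment parameters of one component are estimated by a sample from a mixture with varying concentrations. The observations may contain a nominal variable with arbitrarily many levels, and the components may change with the sample size. The exact local minimax bound for the asymptotic covariance matrix is found. It equals the classical semiparametric bound when all levels are frequent and can exceed it by any factor when they are rare. One estimator attains the bound in all regimes under a second moment condition, and a modified jackknife gives confidence ellipsoids of asymptotically minimal volume. When the levels are rare and informative, the usual jackknife is shown to be asymptotically biased for every efficient estimator. Errors-in-variables regression is discussed as an application.

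## 1 Introduction

In a mixture with varying concentrations (MVC), every subject belongs to one of several components with known probabilities that depend on the subject. The distributions of the components are unknown. Their moments are usually estimated by weighted means with minimax weights [8]. Maiboroda and Sugakova [9] proved that the jackknife consistently estimates the asymptotic covariance matrix (ACM) of such estimators and obtained confidence ellipsoids. For an extension to estimating equations, see [6].

Here we ask how small such confidence sets can be, and whether a jackknife can produce the smallest ones. For fixed components, efficient estimation of distribution functions was studied by Ma and Wang [5]; on adaptive estimating equations, see [10]. Efficient weights depend on the likelihood ratios of the components. Suppose the data contain a nominal variable, such as a word, a surname or a diagnostic code, whose levels occur only a few times each. Then these ratios cannot be estimated consistently, although the variable is informative. Robins and Ritov [12] showed that classical bounds can be unattainable in such situations. For the related problem of treatment effects with many categories, minimax rates are obtained in [15, 13].

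We find the exact bound for the ACM under an arbitrary distribution of level frequencies (Theorem 1). We construct an estimator that attains it, together with a consistent jackknife estimator of its ACM (Theorem 2). The jackknife has to be modified for this purpose, since its usual form is incompatible with efficiency (Theorem 3).

The closest predecessor of the lower bound is the result of Zhang [16]. He showed that the best unbiased "$u,v$" estimators of Robbins are efficient for sums of i.i.d. latent variables. We prove a version of this principle for finitely many types and pass from it to deterministic designs, deterministic components and unrestricted frequencies. The estimator combines auxiliary regressors, as in [3], with leave-one-out adjustment, as in [14]. Its normality is proved by Stein's method, cf. [2].

Section 2 describes the model and Section 3 gives the lower bound. The estimator and the results on the jackknife are in Section 4. Section 5 treats regression with errors in variables, and Section 6 computes the bound in an example. Proofs are collected in Section 7, and conclusions in Section 8.

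## 2 Mixtures with varying concentrations

We observe independent pairs $O_j=(\xi_j,\nu_j)\in\mathbb R^d\times\mathbb N$, $j=1,\dots,n$, where $\nu_j$ is the level of a nominal variable. Their distributions are
$$\mathsf P\{O_j\in A\}=\sum_{m=1}^Mp_j^mF^{(m)}(A)=p_j^T\mathbf F(A).$$
The concentration vectors $p_j$ are known points of the probability simplex $\Delta\subset\mathbb R^M$. The probability measures $F^{(m)}$ are unknown. Both may depend on $n$. A constant $\nu_j$ gives the model of [9].

Throughout the paper we assume that
$$\frac1n\sum_{j=1}^n\delta_{p_j}\to\Pi\ \text{ weakly},\qquad \Gamma=\int pp^T\,\Pi(dp)\ \text{ is nonsingular}.$$
Then $\bar p=\int p\,d\Pi$ has positive coordinates. Put $\bar F=\bar p^T\mathbf F$.

Let $\mu^{(m)}$ be the mean of $\xi$ in the $m$-th component. The parameter of interest is $\vartheta=H(\mu^{(k)})\in\mathbb R^q$, where $H$ is known. The minimax weights and the corresponding means are
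$$a_j=\Big(\sum_ip_ip_i^T\Big)^{-1}p_j,\qquad \bar\xi^{(m)}=\sum_ja_j^m\xi_j .$$

Let $D$ be the set of vectors $f=(f_1,\dots,f_M)^T$ of measures on $\mathbb R^d$ such that $\bar p^Tf$ is a probability measure. It carries the weak topology. Write $\bar F(\nu)=\bar F(\mathbb R^d\times\{\nu\})$. A level with $\bar F(\nu)>0$ has composition and frequency
$$f_\nu=\mathbf F(\,\cdot\times\{\nu\})/\bar F(\nu)\in D,\qquad s_\nu=n\bar F(\nu).$$

A *profile* is a probability measure $G$ on $D\times[0,\infty]$ such that $\mathbf F_G=\int f\,dG$ consists of probability measures with finite second moments. Profiles converge if they converge weakly and these second moments converge. We say that a sequence $\mathbf F_n$ *has profile* $G$ if
$$G_n=\sum_\nu\bar F(\nu)\,\delta_{(f_\nu,s_\nu)}\to G .$$

This imposes no structure on the components. By Prokhorov's theorem, every sequence along which $|\xi|^2$ is uniformly integrable has a subsequence with a profile. If $\mathbf F$ is fixed, or the number of levels is $o(n)$, then $s=\infty$ almost surely under $G$.

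Denote the mean and the covariance matrix of $F_G^{(k)}$ by $\mu_G$ and $C_G$. We will use the following condition.

**(H)** $H$ is continuously differentiable near $\mu_G$, and $H'(\mu_G)C_GH'(\mu_G)^T$ is nonsingular.

## 3 Lower bound for the ACM

The bound is expressed through unbiased estimation within one level. For $f\in D$, let $\mathsf P_f(dp,dx)=p^Tf(dx)\Pi(dp)$ be the law of a point $y=(p,x)$. The symbols $\mathsf E_f$ and $\operatorname{Var}_f$ refer to i.i.d. points with this law.

Fix $u\in\mathbb R^d$ and $c\in\mathbb R^M$, let $e_k$ be the $k$-th unit vector, and put
$$\gamma(x)=(u^Tx)e_k-c,\qquad \theta(f)=\int\gamma(x)^Tf(dx),\qquad t^0(p,x)=p^T\Gamma^{-1}\gamma(x).$$
Then $\mathsf E_ft^0=\theta(f)$. Let $\mathcal T_r$ be the class of unbiased estimators
$$t=\frac1r\sum_{i=1}^rt^0(y_i)+\zeta(y_1,\dots,y_r),$$
where $\zeta$ is bounded, measurable and symmetric, and $\mathsf E_f\zeta=0$ for all $f\in D$. For a finite measure $Q$ on $D$ define
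$$v_r(Q)=\inf_{t\in\mathcal T_r}\ r\int\operatorname{Var}_ft\ Q(df),\qquad v_\infty(Q)=\int v_1(\delta_f)\,Q(df).\tag{1}$$

Let $(f,s)\sim G$. Given $(f,s)$, let $R-1$ be Poisson with mean $s$, with $R=\infty$ if $s=\infty$. Thus $R$ is the limiting number of subjects at the level of a randomly chosen subject. Put $Q_r=\mathsf P\{R=r,\ f\in\cdot\,\}$ and
$$W_G(u,c)=\mathsf E\,\theta(f)^2+\sum_{1\le r\le\infty}v_r(Q_r).\tag{2}$$
This is a quadratic form in $(u,c)$. Define symmetric matrices $\Sigma(G)$ and $V(G)$ by
$$u^T\Sigma(G)u=\min_cW_G(u,c),\qquad V(G)=H'(\mu_G)\Sigma(G)H'(\mu_G)^T .$$
Under (H), $V(G)$ is nonsingular by Lemma 1 below.

A frequent level contributes
$$\theta(f)^2+v_1(\delta_f)=\int w(\gamma(x),\dot f(x))\,\bar p^Tf(dx),\tag{3}$$
where $\dot f=df/d(\bar p^Tf)$ and
$$w(g,\dot f)=\inf\Big\{\int a(p)^2\,p^T\dot f\,\Pi(dp):\ a\in L^2(\Pi),\ \int a(p)\,p\,\Pi(dp)=g\Big\}.$$
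If $\dot f$ has positive coordinates, then $w(g,\dot f)=g^T\big(\int pp^T/(p^T\dot f)\,d\Pi\big)^{-1}g$. So for $s=\infty$ we recover the classical inverse Fisher information, cf. [5]. The terms of (2) with finite $r$ describe the rare levels.

Let $\mathcal E_\alpha=\{z:z^TV(G)^{-1}z\le\chi^2_{q,1-\alpha}\}$.

**Theorem 1.** *Let $G$ be a profile satisfying (H).*

1. *Let $\mathcal L:\mathbb R^q\to[0,1]$ have closed, convex, symmetric sublevel sets. For any estimators $\tilde\vartheta_n$ there is a sequence with profile $G$ along which*
$$\liminf\mathsf E\,\mathcal L\big(\sqrt n(\tilde\vartheta_n-\vartheta)\big)\ge\int\mathcal L\,dN(0,V(G)).$$
2. *Let $\mathcal C_n$ be closed convex confidence sets with $\liminf\mathsf P\{\vartheta\in\mathcal C_n\}\ge1-\alpha$ along every sequence with profile $G$. Then along one such sequence*
$$\liminf n^{q/2}\,\mathsf E\operatorname{vol}\mathcal C_n\ge\operatorname{vol}\mathcal E_\alpha .$$

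The procedures in this theorem are allowed to know $G$. The proof is given in Section 7.

## 4 Efficient estimator and jackknife estimation of its ACM

Put $y_j=(p_j,\xi_j)$, and let $\omega_j$ be the multiset $\{y_i:i\ne j,\ \nu_i=\nu_j\}$. Monomials and polynomials will be taken in the coordinates of $p$ and in $\tanh x^1,\dots,\tanh x^d$. For a finite multiset $\omega$ write
$$\langle\omega,\varphi\rangle=\frac1{1+|\omega|}\sum_{y\in\omega}\varphi(y).$$
Let $(h_l,g_l)$, $l\ge1$, enumerate all pairs consisting of a monomial $h(p)$ and a function
$$g(x,\omega)=\varphi_0(x)\,\mathbb 1\{|\omega|\ge r\}\,\langle\omega,\varphi_1\rangle\cdots\langle\omega,\varphi_i\rangle,\qquad r,i\ge0,\tag{4}$$
where $\varphi_0,\dots,\varphi_i$ are monomials. Let $\nabla_yg(x,\omega)=g(x,\omega\cup y)-g(x,\omega)$. By the product rule for differences, each $g_l$ can be multiplied by a positive constant so that
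$$|g_l|\le1,\qquad|\nabla_yg_l|\le(1+|\omega|)^{-1},\qquad|\nabla_y\nabla_{y'}g_l|\le(1+|\omega|)^{-2}.\tag{5}$$
We use this normalization. Choose $J=J_n\to\infty$ with $J=n^{o(1)}$, for example $J=\lceil\log n\rceil$.

**Algorithm.**

1. For $l\le J$, calculate $g_{jl}=g_l(\xi_j,\omega_j)$, the residuals $h_{jl}=h_l(p_j)-p_j^T\sum_ia_ih_l(p_i)$, and $Z_l=\sum_jh_{jl}g_{jl}$.
2. Form $\hat A_j\in\mathbb R^{d+J}$ with first block $na_j^k\big(\xi_j-\sum_mp_j^m\bar\xi^{(m)}\big)$ and remaining entries
$$\hat A_{jl}=h_{jl}\Big(g_{jl}-p_j^T\sum_ia_ig_{il}\Big).$$
3. Form $K_j\in\mathbb R^{d+J}$ with zero first block and remaining entries
$$K_{jl}=\sum_{i\ne j:\ \nu_i=\nu_j}h_{il}\big(g_l(\xi_i,\omega_i)-g_l(\xi_i,\omega_i\setminus y_j)\big).$$
4. Let $\hat\Omega$ be the symmetric part of $\frac1n\sum_j\hat A_j(\hat A_j+K_j)^T$. Index its blocks by $\xi$ and $Z$.
5. Put $\hat\beta=(\hat\Omega_{ZZ}+J^{-1}I)^{-1}\hat\Omega_{Z\xi}$. If this is undefined or its norm exceeds $J$, put $\hat\beta=0$.
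6. With $\hat L=(I,-\hat\beta^T)$, calculate
$$\hat\mu=\bar\xi^{(k)}-\frac1n\hat\beta^TZ,\qquad\hat\vartheta=H(\hat\mu),\qquad\hat V=H'(\hat\mu)\hat L\hat\Omega\hat L^TH'(\hat\mu)^T .$$

By the updating formula of [9], the first block of $\hat A_j$ is $n(1-p_j^Ta_j)$ times the delete-one increment of $\bar\xi^{(k)}$. The vector $K_j$ is the effect of deleting subject $j$ on the contributions of the other subjects. The usual jackknife squares the whole increment $\hat A_j+K_j$. Step 4 multiplies it by the subject's own contribution $\hat A_j$.

**Theorem 2.** *Assume that the sequence $\mathbf F_n$ has a profile $G$ satisfying (H). Then there are nonrandom matrices $V_n$, with eigenvalues bounded away from zero, such that:*

1. *$\sqrt n\,V_n^{-1/2}(\hat\vartheta-\vartheta)$ converges weakly to $N(0,I)$.*
2. *$\hat V-V_n\to0$ in probability.*
3. *$V_n\le V(G)+o(1)I$.*
4. *If $H$ is the identity, then $n\mathsf E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^T-V_n\to0$.*

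Consequently, the ellipsoid
$$\{z:\ n(z-\hat\vartheta)^T\hat V^{-1}(z-\hat\vartheta)\le\chi^2_{q,1-\alpha}\}\tag{6}$$
has coverage tending to $1-\alpha$ and volume at most $n^{-q/2}(\operatorname{vol}\mathcal E_\alpha+o_P(1))$. So the bound of Theorem 1 is attained at all profiles by one procedure.

The next theorem shows that no other efficient estimator would allow us to keep the usual jackknife. Let $\Sigma_0=\Sigma(\delta_{(\mathbf F_G,\infty)})$ be the bound when the nominal variable is discarded.

**Theorem 3.** *Let $d=1$ and $C_G>0$. Assume that:*

1. *$s$ is bounded under $G$, and $\Sigma(G)<\Sigma_0$.*
2. *The estimators $\tilde\mu_n$ satisfy $\limsup n\mathsf E(\tilde\mu_n-\mu^{(k)})^2\le\Sigma(G)$ along every sequence with profile $G$.*

*Then there is a sequence with profile $G$ along which*
$$\liminf\ \mathsf E\Big[n\sum_{j=1}^n(\tilde\mu_n-\tilde\mu_{j-})^2\Big]>\Sigma(G)$$
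*for any statistics $\tilde\mu_{j-}$ that do not depend on $O_j$.*

## 5 Regression with errors in variables

Consider the model of [7, 9]. In the $m$-th component,
$$X=x+\sigma\varepsilon_X,\qquad Y=b_0^{(m)}+b_1^{(m)}x+\sigma\varepsilon_Y .$$
Here $x,\varepsilon_X,\varepsilon_Y$ are independent, and the errors are centered and have equal variances. If $x$ is nondegenerate and $b_1^{(k)}\neq0$, orthogonal regression represents $(b_0^{(k)},b_1^{(k)})$ as a smooth function $H$ of the mean of $\xi=(X,Y,X^2,Y^2,XY)^T$.

For fixed components, Theorem 2 needs only (H) and finite fourth moments, whereas [9] assumes twelfth moments. The gain over the minimax weights can be unbounded even without a nominal variable, and for the design simulated in [9].

**Theorem 4.** *Let $M=2$, $k=1$, $p_j=(j/n,1-j/n)^T$, and let $\nu_j$ be constant. Assume that:*

1. *In both components, $x,\varepsilon_X,\varepsilon_Y$ have fixed laws with finite fourth moments, and the law of $x$ has no atoms.*
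2. *The regression lines are distinct and not perpendicular, and $b_1^{(1)}\ne0$.*

*Then, as $\sigma\to0$, the bound $V(G)$ tends to zero, while the ACM of $H(\bar\xi^{(1)})$ tends to a nonsingular matrix.*

## 6 An example with rare levels

Let $M=2$, $k=1$ and $0<\varrho<1$. Let $\Pi$ give mass $\varrho$ to $(1/2,1/2)$ and mass $(1-\varrho)/2$ to each vertex of $\Delta$. There are about $n/\lambda$ equally frequent levels. Each level determines both the component and the value $\xi=\pm1$, and the four combinations are equally common. Thus $s=\lambda$, and $f$ is uniform on the four points $2e_m\delta_{\pm1}$.

By symmetry, the minimum over $c$ is attained at $c=0$. Take $u=1$. A level with value $x$ has $\theta(f)=2x$ or $\theta(f)=0$, so $\mathsf E\theta(f)^2=2$.

With probability $\varrho^r$, all $r$ concentration vectors equal $(1/2,1/2)$. On this event an estimator $t$ takes a value $t_*$ which is the same for both components. Unbiasedness gives
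$$\operatorname{Var}_ft\ge(t_*-\theta(f))^2\frac{\varrho^r}{1-\varrho^r}.$$
Hence the average variance is at least $\varrho^r/(1-\varrho^r)$. Equality holds for the unbiased estimator
$$t=\frac1r\sum_ix_i+\frac1{1-\varrho^r}\,\frac{\sum_i(p_i^1-p_i^2)x_i}{\sum_i|p_i^1-p_i^2|},\qquad 0/0=0 .$$
Therefore
$$\Sigma(G)=2+\mathsf E\frac{R\varrho^R}{1-\varrho^R},\qquad R=1+\operatorname{Poisson}(\lambda).$$

This decreases strictly from $1+1/(1-\varrho)$ at $\lambda=0$ to $2$ at $\lambda=\infty$. The first value is $\Sigma_0$ and is also the asymptotic variance of $\bar\xi^{(1)}$. The second is the classical bound. So Theorem 3 applies for every $0<\lambda<\infty$. If $\varrho\to1$ and $\lambda(1-\varrho)\to a\in(0,\infty)$, then $(1-\varrho)\Sigma(G)\to a/(e^a-1)$. Thus the true bound can differ from both extreme values by arbitrarily large factors at the same time.

## 7 Proofs

The letter $C$ denotes constants independent of $n$, $j$ and $l$. Three known results are used.

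* The Efron–Stein inequality [4]: $\operatorname{Var}T\le\sum_j\mathsf E(T-T_{j-})^2$ if $T$ is a function of independent variables and $T_{j-}$ does not depend on the $j$-th one.
* Ranga Rao's theorem [11]: weak convergence to a nonsingular normal law is uniform over convex Borel sets.
* Anderson's inequality [1]: a shift does not increase the centered normal measure of a symmetric convex set.

For a monomial $h$, put $\tilde h(p)=h(p)-p^T\Gamma^{-1}\int ph\,d\Pi$. Then
$$\mathsf E_f[\tilde h(p)\varphi(x)]=0\quad\text{for all }f\in D\text{ and all bounded }\varphi.\tag{7}$$
Definitions (1) and (2) make sense for finite measures $G$ and for any square integrable $\gamma$.

**Lemma 1.**

1. *The infimum in (1) does not change if $\zeta$ is restricted to linear combinations of the functions $\sum_i\tilde h(p_i)\varphi(x_i)\chi(y_{i'},i'\ne i)$, where $h,\varphi$ are monomials and $\chi$ is a symmetric polynomial.*
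2. *$v_r(Q+Q')\ge v_r(Q)+v_r(Q')$ and $v_r(Q)\ge v_\infty(Q)$.*
3. *Formula (3) holds, $W_G$ is a quadratic form in $\gamma$, and*
$$\sum_m\frac1{\bar p^m}\int\gamma_m^2\,dF_G^{(m)}\le W_G\le C\int|\gamma|^2\,d(\bar p^T\mathbf F_G).$$
*In particular, for a profile, $W_G(0,c)\ge|c|^2$ and $\Sigma(G)\ge C_G/\bar p^k$.*
4. *Let $\mathcal X\subset\mathbb R^d$ be finite, and let $D_{\mathcal X}$ consist of the $f\in D$ supported on $\mathcal X$. Consider measures $Q$ on $D_{\mathcal X}$ and designs $\Pi$ with mean $\bar p$. Then $v_r$ is jointly weakly continuous in $(Q,\Pi)$ wherever $\Gamma$ is nonsingular and $Q$ has an atom at a strictly positive $f$.*

*Proof.* 1. By homogeneity, $\mathsf E_f\zeta=0$ extends to all $f=\sum_{i\le r}\alpha_ie_{m_i}\delta_{x_i}$ with $\alpha_i\ge0$. The coefficient of $\alpha_1\cdots\alpha_r$ gives
$$\int\zeta\prod_ip_i^{m_i}\,d\Pi^r=0\quad\text{for all }x_i\text{ and }m_i.$$
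So $L_1\cdots L_r\zeta=0$, where $L_i$ is the $L^2(\Pi)$ projection onto linear functions of $p_i$.

Approximate $\zeta$ by polynomials in $L^2\big(\Pi^r\times\int(\bar p^Tf)^{\otimes r}dQ\big)$. This norm dominates the one in (1), because $p^Tf\le C\bar p^Tf$. Apply to the polynomials the contraction
$$I-L_1\cdots L_r=\sum_iL_1\cdots L_{i-1}(I-L_i),$$
which fixes $\zeta$, and symmetrize. The results have the required form.

2. Superadditivity is immediate. For $t\in\mathcal T_r$ and fixed $f$, put $\zeta_1(y)=\mathsf E_f\zeta(y,y_2,\dots,y_r)$. Differentiating $\mathsf E_{f+\varepsilon(f'-f)}\zeta=0$ at $\varepsilon=0$ gives $\mathsf E_{f'}\zeta_1=0$ for all $f'$. Projection of $t$ onto sums of functions of single points yields
$$r\operatorname{Var}_ft\ge\operatorname{Var}_f(t^0+r\zeta_1)\ge v_1(\delta_f).$$

3. For $r=1$, unbiasedness means that $\int t(p,x)p\,\Pi(dp)=\gamma(x)$ for every $x$. So $\mathsf E_ft^2$ can be minimized separately for each $x$, which gives (3). A measurable near-minimizer is chosen among rational combinations of the $\tilde h$. By dominated convergence, finitely many of them suffice.

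Each $v_r$ with $r<\infty$ is the squared distance from a linear image of $\gamma$ to a subspace, so $W_G$ is quadratic. The upper bound follows by taking $\zeta=0$. The lower bound follows from item 2, formula (3) and the inequality $g_m^2\le\bar p^m\int a^2p^m\,d\Pi$.

4. Composition with a retraction of $\mathbb R^d$ onto $\mathcal X$ shows that only unbiasedness on $D_{\mathcal X}$ matters. Regard $\prod_ip_i^Tf\{x_i\}$ and $\theta(f)(\bar p^Tf(\mathcal X))^{r-1}$ as forms of degree $r$ in $f$. Let $\mathbf e(y_1,\dots,y_r)$ and $\mathbf b$ be their coefficient vectors. Unbiasedness reads $\int t\,\mathbf e=\mathbf b$, where integration is against $(\Pi\times\text{counting measure})^r$.

Put $\pi_Q=\int\prod_ip_i^Tf\{x_i\}\,Q(df)$. Weighted least squares gives
$$v_r(Q)=r\Big[\mathbf b^T\Big(\int\frac{\mathbf e\mathbf e^T}{\pi_Q}\Big)^{-1}\mathbf b-\int\theta^2\,dQ\Big].$$
The function $\pi_Q$ is continuous and bounded away from zero. The matrix is nonsingular because the support of $\Pi$ spans $\mathbb R^M$. Continuity follows. ∎

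We now reduce the lower bound to a finite problem. Let $\Pi'$ be a finitely supported design with mean $\bar p$. Let $G'$ be a measure supported on finitely many *types* $z=(f_z,s_z)\in D_{\mathcal X}\times(0,\infty)$. Denote by $P_z$ the law of a Poisson process $\omega$ with intensity $s_z\,p^Tf_z(dx)\Pi'(dp)$. Put $\Lambda_z=G'\{z\}/s_z$ and
$$W^\flat(u,c)=\inf\Big\{\sum_z\Lambda_z\operatorname{Var}_z\psi:\ \mathsf E_z\psi(\omega)=s_z\theta(f_z)\text{ for all types }z\Big\}.\tag{8}$$
This is a quadratic form, and it increases with $G'$. The choice $\psi=\sum_{y\in\omega}t^0(y)$, with $t^0$ computed from $\Pi'$, shows that it satisfies the upper bound of Lemma 1(3).

**Lemma 2.** *For every profile $G$ and $\varepsilon>0$ there are a profile $G'$ and a design $\Pi'$ of this kind such that:*

1. *$G'$ lies in any prescribed neighborhood of $G$.*
2. *There is a Markov kernel $\lambda(p,p')$ from $\Delta$ to the support of $\Pi'$, continuous in $p$, with*
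$$\sum_{p'}\lambda(p,p')p'=p,\qquad\Pi'\{p'\}>(1-\varepsilon)\int\lambda(p,p')\,\Pi(dp).$$
3. *$W^\flat(u,c)\ge W_G(u,c)-\varepsilon(|u|^2+|c|^2)$.*

*Proof.* Each step below changes the measure, and lowers the form, by an arbitrarily small amount. The forms stay bounded, so it suffices to check this for fixed $(u,c)$.

*Step 1.* Push each $f$ forward by finite-valued maps $\iota$ with $|\iota(x)|\le|x|$ and $\iota(x)\to x$. Composing estimators with $\iota$ shows that the new form is at least $W_G$ evaluated at $\gamma\circ\iota$. This tends to $W_G$ by Lemma 1(3). From now on $f\in D_{\mathcal X}$.

*Step 2.* Replace $s=\infty$ by a large finite value. By Lemma 1(2), the form does not decrease.

*Step 3.* Fix a countable dense set of strictly positive elements of $D_{\mathcal X}$. Mix the measure with a small multiple of a law $G^*$ whose atoms are all the pairs $(f,2^{-i})$, with $f$ in this set and $i\ge0$. Superadditivity controls the loss.

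*Step 4.* Keep the $G^*$ part and approximate the rest by a finitely supported measure with $s>0$. At the same time take a fine triangulation of $\Delta$, with barycentric coordinates $\lambda(p,p')$. Let $\Pi'$ be the law $\int\lambda(p,\cdot)\Pi(dp)$, mixed with a small multiple of a law with mean $\bar p$ that charges all vertices. Such a law exists because $\bar p$ is an interior point.

Then item 2 holds and $\Pi'$ is close to $\Pi$. Each $v_r(Q_r)$ converges by Lemma 1(4), and Fatou's lemma controls the sum over $r$. Call the resulting measure $G''$, and use the design $\Pi'$ from now on.

*Step 5.* Retain only the first $i$ atoms of $G''$. Let $W_i^\flat$ be the corresponding value of (8), and let $\psi_i$ attain it up to $1/i$. We show that $\lim W_i^\flat\ge W_{G''}$.

For each atom $z$, the numbers $\mathsf E_z\psi_i^2$ are bounded for large $i$. Some $P_z$ charges every one of the countably many configurations, so a subsequence of $\psi_i$ converges pointwise to a function $\psi$. Uniform integrability gives $\mathsf E_z\psi=s_z\theta(f_z)$ at all atoms. By Fatou's lemma,
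$$\sum_z\Lambda_z\operatorname{Var}_z\psi\le\lim W_i^\flat .$$
For each $f$ in the dense set,
$$\sum_{r\ge0}\frac{s^r}{r!}\,\mathsf E_f\psi(\{y_1,\dots,y_r\})=se^s\theta(f),\qquad s=1,\tfrac12,\tfrac14,\dots,$$
and the series converges absolutely at $s=1$. So the coefficients of the two sides agree. Hence $\psi(\emptyset)=0$, and on configurations of size $r$ the function $t_r=\psi/r$ is unbiased for $\theta(f)$. By continuity this holds on all of $D_{\mathcal X}$. Conditioning on $|\omega|$ gives
$$s^{-1}\operatorname{Var}_z\psi=\theta(f)^2+\mathsf E[R\operatorname{Var}_ft_R\mid z].$$
Integration over $G''$ proves the claim.

*Step 6.* Take $i$ large. The component masses $\int f(\mathcal X)$ of the truncated measure are close to one. Multiply the measure by a constant close to one so that all of them are less than one. Then add one small atom that supplies the missing masses. The result is a profile, and the added atom does not decrease (8). ∎

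*Proof of Theorem 1.* For a convex set $\mathcal C$, put $\Phi(\mathcal C)=\sup_aN(a,V(G))(\mathcal C)$. We show that for any, possibly randomized, closed convex sets $\mathcal C_n$ there is a sequence with profile $G$ along which
$$\limsup\big[\mathsf P\{\vartheta\in\mathcal C_n\}-\mathsf E\,\Phi(\sqrt n\,\mathcal C_n)\big]\le0.\tag{9}$$
Item 1 then follows from Anderson's inequality, by taking $\mathcal C_n=\tilde\vartheta_n+n^{-1/2}\{\mathcal L\le a\}$ with $a$ uniform on $[0,1]$. For item 2, let $c_\alpha$ be the value of the $N(0,V(G))$ density on the boundary of $\mathcal E_\alpha$. The Neyman–Pearson argument gives
$$\Phi(\mathcal C)\le1-\alpha+c_\alpha(\operatorname{vol}\mathcal C-\operatorname{vol}\mathcal E_\alpha),$$
and item 2 follows from (9).

Take $G'$ and $\Pi'$ from Lemma 2, and put $n'=n/(1-\varepsilon)$.

*Poisson experiment.* Suppose we observe a Poisson process with intensity $n'\,p^T\mathbf F(dx,d\nu)\Pi'(dp)$. Arrange its points at each $p'$ in a randomly ordered list. For $j=1,\dots,n$, draw $p'$ from $\lambda(p_j,\cdot)$ and take the next unused point of that list as $O_j$. By Lemma 2(2), this reproduces the original sample outside an event whose probability tends to zero uniformly in $\mathbf F$. So $\mathcal C_n$ may be regarded as a randomized function of the Poisson data.

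*Prior.* Let $\eta\sim N(0,\tau^2I)$ be indexed by the types. Given $\eta$, create independent Poisson numbers $n_z$ of levels of type $z$, with means $n'\Lambda_ze^{\eta_z/\sqrt{n'}}$. Number the levels in random order. Give each level of type $z$ the vector measure $s_zf_z/n'$, and call the total $\tilde{\mathbf F}$.

For the moment, generate the Poisson data from $\tilde{\mathbf F}$ and also reveal the number of levels. A level of type $z$ produces a configuration $\omega\sim P_z$. Put $\kappa_z=(n_z-n'\Lambda_z)/\sqrt{n'}$. Then
$$\tilde{\mathbf F}(\mathbb R^d\times\mathbb N)=\mathbf 1+\frac S{\sqrt{n'}},\qquad\int x\,d\tilde F^{(k)}=\mu_{G'}+\frac U{\sqrt{n'}},$$
where $u^TU-c^TS=\mathbf t^T\kappa$ and $\mathbf t_z=s_z\theta(f_z)$.

*Posterior.* Let $\Lambda=\operatorname{diag}(\Lambda_z)$ and
$$\bar P=\sum_z\Lambda_zP_z,\qquad\pi_z(\omega)=\frac{\Lambda_zP_z\{\omega\}}{\bar P\{\omega\}},\qquad\mathcal I=\int\pi\pi^T\,d\bar P .$$
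Distinct types have distinct intensities, so their generating functions are linearly independent. Hence $\mathcal I$ is nonsingular. Let $\omega(\nu)$ be the configuration at level $\nu$. The log likelihood ratio of $\eta$ against $0$ is
$$\sum_\nu\log\sum_z\pi_z(\omega(\nu))e^{\eta_z/\sqrt{n'}}-n'\sum_z\Lambda_z\big(e^{\eta_z/\sqrt{n'}}-1\big)=\eta^T\Xi-\tfrac12\eta^T\mathcal I\eta+o_P(1),$$
uniformly on bounded sets. Here $\Xi=\big(\sum_\nu\pi(\omega(\nu))-n'\Lambda\mathbf 1\big)/\sqrt{n'}$ is tight. The expected posterior mass outside a ball equals the prior mass there. So the posterior of $\eta$ approaches, in total variation and in probability, a normal law with covariance $(\mathcal I+\tau^{-2}I)^{-1}$.

Given $\eta$ and the data, the types of the levels are independent, with probabilities proportional to $\pi_z(\omega(\nu))e^{\eta_z/\sqrt{n'}}$. By the central limit theorem for bounded summands, $\kappa$ is conditionally asymptotically normal, with mean $\Xi+(\Lambda-\mathcal I)\eta$ and covariance $\Lambda-\mathcal I$. Thus, after a shift depending on the data, the posterior of $\kappa$ converges weakly in probability to $N(0,\Psi_\tau)$, where
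$$\Psi_\tau=\Lambda-\mathcal I+(\Lambda-\mathcal I)(\mathcal I+\tau^{-2}I)^{-1}(\Lambda-\mathcal I)\ \to\ \Lambda\mathcal I^{-1}\Lambda-\Lambda\quad(\tau\to\infty).$$

The function $\psi=\pi^T\mathcal I^{-1}\Lambda\mathbf t$ satisfies $\mathsf E_z\psi=\mathbf t_z$, and its cost in (8) is $\mathbf t^T(\Lambda\mathcal I^{-1}\Lambda-\Lambda)\mathbf t$. So we can fix $\tau$ such that
$$\mathbf t^T\Psi_\tau\mathbf t\ge W_G(u,c)-2\varepsilon(|u|^2+|c|^2)\quad\text{for all }u,c.\tag{10}$$

*Normalization.* Obtain $\mathbf F$ by dividing each component of $\tilde{\mathbf F}$ by its mass. Then
$$\sqrt n\,\big(\vartheta(\mathbf F)-H(\mu_{G'})\big)=\sqrt{1-\varepsilon}\;H'(\mu_{G'})(U-\mu_{G'}S^k)+o_P(1).$$
So the shifted posterior of $(\sqrt n\vartheta,S)$ has a normal limit. In this limit, conditioning on $S$ corresponds to minimizing the left side of (10) over $c$. By Lemma 1(3), the limit is nonsingular for small $\varepsilon$, and the conditional covariance of its first block given $S$ is at least $(1-\varepsilon')V(G)$. Here $\varepsilon'\to0$ as $\varepsilon\to0$ and $G'\to G$.

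Such a conditional law is a mixture of shifts of $N(0,(1-\varepsilon')V(G))$. Hence it gives any convex set $\mathcal C$ mass at most $\Phi(\mathcal C)+C\varepsilon'$. Let $\mathcal A=\{|S|\le\delta\}$. Its probability is bounded away from zero, since $\kappa$ has a centered normal limit. Ranga Rao's theorem, applied to $\sqrt n\,\mathcal C_n\times\{|S|\le\delta\}$, yields
$$\mathsf E\big[\mathbb 1\{\vartheta\in\mathcal C_n\}-\Phi(\sqrt n\,\mathcal C_n)\mid\mathcal A\big]\le C\varepsilon'+o(1).\tag{11}$$

On $\mathcal A$, the intensities generated by $\mathbf F$ and $\tilde{\mathbf F}$ differ by factors $1+O(\delta/\sqrt n)$. Their squared Hellinger distance is therefore $O(\delta^2)$, and the laws of the data differ by $O(\delta)$ in total variation. So (11) holds, with an extra term $C\delta$, for data generated by $\mathbf F$.

Finally, the profile of $\mathbf F$ converges in probability to $G'$ with $s$ multiplied by $1-\varepsilon$. Take any neighborhood of $G$ and any $\varepsilon''>0$. We have shown that, for all large $n$, some $\mathbf F$ with $G_n$ in this neighborhood makes the bracket in (9) at most $\varepsilon''$. A diagonal choice proves (9). ∎

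In the next two lemmas, the sequence $\mathbf F_n$ has profile $G$. Let $\omega(\nu)=\{y_i:\nu_i=\nu\}$ and
$$\tilde m_l=\int g_l(x,\omega(\nu))\,\mathbf F(dx,d\nu),\qquad m_l=\mathsf E\tilde m_l .$$
Define $A_j$ as $\hat A_j$, with $\mu^{(m)}$ and $m_l$ in place of $\bar\xi^{(m)}$ and $\sum_ia_ig_{il}$. We have $|a_j|\le C/n$, $|h_{jl}|\le C$ and
$$\sum_jh_{jl}p_j=0.\tag{12}$$
So $T=\sum_jA_j$ has blocks $T_\xi=n(\bar\xi^{(k)}-\mu^{(k)})$ and $Z$. Put $B_j=A_j+K_j$ and $\Omega=n^{-1}\mathsf ETT^T$. By construction, $T-B_j$ does not depend on $O_j$. Let $\rho_j$ be the conditional mean of $A_j$ given all observations except $O_j$. Its first block is zero.

**Lemma 3.**

1. *$\mathsf E\rho_{jl}^2\le C/n$ and $|\sum_j\rho_{jl}|\le C$.*
2. *The entries of $n^{-1}\sum_jA_jB_j^T-\Omega$ and of $\hat\Omega-\Omega$ have $L^1$ norm $o(1)$ in the $\xi\xi$ block, and at most $Cn^{-1/2}$ elsewhere.*

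*Proof.* Put $\epsilon_j=\bar F(\nu_j)/(1+|\omega_j|)$. Summing within levels gives $\sum_j\epsilon_j\le1$. A sum $N$ of independent indicators with mean $a$ satisfies
$$\mathsf E(1+N)^{-2}\le2\int_0^1(1-t)\,\mathsf Et^N\,dt\le2\int_0^1(1-t)e^{-a(1-t)}dt\le2a^{-2}.$$
Given $\nu_j$, the mean of $|\omega_j|$ is at least $n\bar F(\nu_j)/2$ for large $n$. Hence $\mathsf E\epsilon_j^2\le Cn^{-2}$.

By (5), deleting $O_j$ changes $\tilde m_l$ by at most $C\epsilon_j$. Therefore
$$\rho_{jl}=h_{jl}\,p_j^T(\tilde m_l-m_l)+O(\epsilon_j),$$
and the Efron–Stein inequality gives $\mathsf E|\tilde m_l-m_l|^2\le C/n$. Together with (12), this proves item 1.

Suppose a function $\Upsilon(y,\omega)$, $y=(p,x)$, satisfies $|\Upsilon|+(1+|\omega|)|\nabla\Upsilon|\le C(1+|x|)$. Deleting $O_i$ changes $\sum_j\Upsilon(y_j,\omega_j)$ by at most $C(1+|\xi_i|)$ plus $C$ times the average of $1+|\xi_j|$ over the level $\nu_i$. The inequalities of Efron–Stein and Jensen give
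$$\operatorname{Var}\sum_j\Upsilon(y_j,\omega_j)\le Cn.\tag{13}$$
We can write
$$K_{jl}=\sum_{y_i\in\omega_j}h_{il}\nabla_{y_j}g_l(\xi_i,\omega_j\setminus y_i).\tag{14}$$
By (5), this is bounded, and it changes by at most $C/(1+|\omega_j|)$ when a point is added to $\omega_j$. So (13) applies to the entries of $T$, and to those of $\sum_jA_jB_j^T$ outside the $\xi\xi$ block. In that block the summands are independent and uniformly integrable, so the law of large numbers holds in $L^1$.

Since $\mathsf E(A_j-\rho_j)(T-B_j)^T=0$, we have
$$\mathsf E\Big(T-\sum_j\rho_j\Big)T^T=\sum_j\mathsf E(A_j-\rho_j)B_j^T .$$
By item 1, it follows that $\Omega=n^{-1}\sum_j\mathsf EA_jB_j^T+O(n^{-1/2})$ entrywise.

Finally, $\mathsf Eg_{il}=p_i^Tm_l+O(1/n)$ and $\sum_ia_ip_i^T=I$. With (13), this shows that $\sum_ia_ig_{il}-m_l$ has $L^2$ norm $O(n^{-1/2})$. The same holds for $\bar\xi^{(m)}-\mu^{(m)}$, and hence for the entries of $\hat A_j-A_j$. This proves the claim for $\hat\Omega$. ∎

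**Lemma 4.** *Fix $u$ and finitely many coefficients $b_l$, and let $U_b=u^TT_\xi-\sum_lb_lZ_l$. Then $n^{-1}\mathsf EU_b^2$ has a limit $\sigma^2(b)$, which is the same for all sequences with profile $G$. Moreover, $\inf_b\sigma^2(b)\le u^T\Sigma(G)u$.*

*Proof.* Let $c$ minimize $W_G(u,c)$. Put
$$\phi(y,\omega)=t^0(y)-\sum_lb_l\tilde h_l(p)g_l(x,\omega),\qquad t_r=\frac1r\sum_{i=1}^r\phi\big(y_i,\{y_{i'}\}_{i'\ne i}\big).$$
By (7), $t_r\in\mathcal T_r$. Define $t^f\in\mathcal T_1$ from $\phi$ by replacing $\langle\omega,\varphi\rangle$ with $\mathsf E_f\varphi$, and the indicators in (4) with one. When $R=\infty$, we read $R\operatorname{Var}_ft_R$ as $\operatorname{Var}_ft^f$.

Given $(f,s,R)$, draw $y_1,y_2,\dots$ from $\mathsf P_f$. For finite $R$, let
$$A=\phi(y_1,\{y_2,\dots,y_R\}),\qquad K=Rt_R(y_1,\dots,y_R)-(R-1)t_{R-1}(y_2,\dots,y_R)-A .$$
For $R=\infty$, let $A=t^f(y_1)$ and $K=0$. By (7), the conditional mean of $A$ given everything except $y_1$ is $\theta(f)$, and $\mathsf E[K\mid f,s,R,y_1]=0$. By symmetry, for finite $r$,
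$$\mathsf E[A(A+K)\mid f,R=r]=r\,\mathsf E_ft_r^2-(r-1)\theta(f)^2=\theta(f)^2+r\operatorname{Var}_ft_r.\tag{15}$$

*The limit.* Choose $j$ uniformly at random. Given $j$, the triple $(f_{\nu_j},s_{\nu_j},\xi_j)$ has law $p_j^Tf(dx)G_n(df,ds)$. So $(f_{\nu_j},s_{\nu_j},y_j)$ converges weakly to $(f,s,y_1)$. Given $j$ and $O_j$, each $i\ne j$ independently contributes a point $(p_i,x)$ to $\omega_j$, with subprobability $n^{-1}s_{\nu_j}p_i^Tf_{\nu_j}(dx)$.

Suppose the conditioning values converge to $(f,s)$. If $s<\infty$, then $\omega_j$ converges weakly to a Poisson process with intensity $s\mathsf P_f$. If $s=\infty$, Chebyshev's inequality gives $|\omega_j|\to\infty$ and $\langle\omega_j,\varphi\rangle\to\mathsf E_f\varphi$ in probability. In the latter case (5), (7) and (14) also give
$$|K_{jl}|\le C|\langle\omega_j,\tilde h_l\varphi_0\rangle|+o_P(1)=o_P(1).$$

Let $A_j^b$ and $K_j^b$ be the linear combinations of the entries of $A_j$ and $K_j$ that correspond to $U_b$. Up to terms that vanish in $L^2$, we have $A_j^b=\phi(y_j,\omega_j)-m_n(p_j)$. Here $m_n$ is a nonrandom polynomial with bounded degree and coefficients. Take a subsequence along which $m_n\to m$.

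The preceding paragraph shows that $(p_j,A_j^b,K_j^b)$ converges weakly to $(p_1,A-m(p_1),K)$, and the squares are uniformly integrable. Since $\mathsf EA_j^b\to0$ uniformly in $j$, we get $m(p_1)=\mathsf E[A\mid p_1]$. So the limit does not depend on the subsequence. Lemma 3 and (15) yield
$$\sigma^2(b)=\mathsf E\theta(f)^2+\mathsf E[R\operatorname{Var}_ft_R]-\int m^2\,d\Pi.\tag{16}$$

*Choice of $b$.* It remains to bring $\mathsf E[R\operatorname{Var}_ft_R]$ close to $\sum_rv_r(Q_r)$.

By Lemma 1(1), $v_1(\delta_f)=\inf_i\operatorname{Var}_f(t^0+\zeta_i)$, where $\zeta_i$ runs over the rational combinations of the products $\tilde h\varphi$. By dominated convergence, $v_\infty(Q_\infty)$ is nearly attained by $t^0+\sum_i\mathbb 1_{D_i}(f)\zeta_i$, for finitely many disjoint Borel sets $D_i\subset D$.

The moments $\mathsf E_f\varphi$ determine $\mathsf P_f$. They therefore determine $f$, since $\int_\Delta p\,\mathsf P_f(dp,\cdot)=\Gamma f$. Hence polynomials in these bounded moments are dense in $L^2(Q_\infty)$. Replace the indicators by such polynomials, and then replace $\mathsf E_f\varphi$ by $\langle\omega,\varphi\rangle$. This gives a function $\phi_\infty$ of the required form which is nearly optimal on $\{R=\infty\}$.

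For this function, (5) and the Efron–Stein inequality give $r\operatorname{Var}_ft_r\le C(1+\mathsf E_f|x|^2)$ uniformly in $r$. So its contribution from $\{r_0<R<\infty\}$ is small for large $r_0$. We use $\phi_\infty$ when $|\omega|\ge r_0$.

For each $r\le r_0$, we use on $\{|\omega|=r-1\}$ a near-minimizer for $v_r(Q_r)$ from Lemma 1(1). This is possible within the span of (4), because symmetric polynomials in $r-1$ points are polynomials in their power sums. Now (16) completes the proof. ∎

*Proof of Theorem 2.* Put $\beta=(\Omega_{ZZ}+J^{-1}I)^{-1}\Omega_{Z\xi}$, $L=(I,-\beta^T)$ and $\Sigma_n=L\Omega L^T$. The vector $\beta u$ minimizes $n^{-1}\mathsf EU_b^2+|b|^2/J$ over $b\in\mathbb R^J$. Comparison with $b=0$ gives $\|\beta\|\le C\sqrt J$. Comparison with any fixed $b$, together with Lemma 4, gives $\Sigma_n\le\Sigma(G)+o(1)I$.

By Lemma 3 and Markov's inequality, $\|\hat\beta-\beta\|\le J^Cn^{-1/4}$ outside an event of probability at most $J^Cn^{-1/4}$. Lemma 3 then gives $\hat L\hat\Omega\hat L^T-\Sigma_n\to0$ in probability. Each $Z_l$ has bounded mean and bounded differences, so $\mathsf EZ_l^4\le Cn^2$. Since $\|\hat\beta\|\le J$, we obtain
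$$\sqrt n(\hat\mu-\mu^{(k)})-n^{-1/2}LT\to0\quad\text{in }L^2.\tag{17}$$

*Normality.* Fix $u$, and let $v=L^Tu$ and $S=n^{-1/2}v^TT$. Then $\|v\|_1\le CJ$. Since $T-B_j$ does not depend on $O_j$, Lemma 3(1) gives
$$\mathsf ESe^{itS}=\frac1{\sqrt n}\sum_j\mathsf E\Big[v^T(A_j-\rho_j)\,e^{itS}\big(1-e^{-itv^TB_j/\sqrt n}\big)\Big]+O(J/\sqrt n).$$
Both $|v^TA_j|$ and $|v^TB_j|$ are at most $M_j=C(J+|\xi_j|)$. For bounded $t$, the terms containing $\rho_j$ total $O(J^2/\sqrt n)$. Linearizing the last exponential costs at most
$$Cn^{-1}\sum_j\mathsf E\,M_j^2\min(1,M_j/\sqrt n),$$
which tends to zero by uniform integrability. By Lemma 3(2), $n^{-1}\sum_jv^TA_jB_j^Tv-u^T\Sigma_nu\to0$ in $L^1$.

So $\chi(t)=\mathsf Ee^{itS}$ satisfies $\chi'(t)=-t\,u^T\Sigma_nu\,\chi(t)+o(1)$ locally uniformly. Hence $\chi(t)=\exp(-t^2u^T\Sigma_nu/2)+o(1)$.

*Nondegeneracy.* Let $\varsigma^2$ be the variance of $u^T\xi$ under $F^{(k)}$. Put
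$$\eta_j=p_j^k\,\frac{dF^{(k)}}{d(p_j^T\mathbf F)}(O_j)\;u^T(\xi_j-\mu^{(k)}),\qquad\eta=\sum_j\eta_j,$$
with $\eta_j=0$ if $p_j^k=0$. Then $\mathsf E\eta_j=0$, $\mathsf E\eta^2\le\varsigma^2\sum_jp_j^k$ and $\mathsf E[u^TT_\xi\,\eta]=n\varsigma^2$. Also,
$$\mathsf E\Big(Z_l-\sum_j\rho_{jl}\Big)\eta=\sum_jh_{jl}\,p_j^k\ \mathsf E\!\int g_l(x,\omega_{j-}(\nu))\,u^T(x-\mu^{(k)})\,F^{(k)}(dx,d\nu),$$
where $\omega_{j-}(\nu)$ is formed without $O_j$. Restoring $O_j$ changes the sum by $O(1)$, by (5) and summation within levels. After that the sum vanishes by (12). So $\mathsf EZ_l\eta=O(\sqrt n)$ and $\mathsf E[v^TT\,\eta]=n\varsigma^2+o(n)$. The Cauchy–Schwarz inequality gives $\Sigma_n\ge C_G/\bar p^k-o(1)I$.

Put $V_n=H'(\mu_G)\Sigma_nH'(\mu_G)^T$. All the assertions now follow from (H), (17) and the delta method. ∎

*Proof of Theorem 3.* Write $\Sigma=\Sigma(G)$ and suppose $s\le s_0$. Let $\|X\|_*$ be the $L^2$ distance from a statistic $X$ to the space of sums of functions of single observations. In the Hoeffding decomposition, the sum $\sum_j\mathsf E\operatorname{Var}(X\mid O_i,i\ne j)$ counts each term of order $r$ exactly $r$ times. Hence
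$$\sum_j\mathsf E(X-X_{j-})^2\ge\operatorname{Var}X+\|X\|_*^2.\tag{18}$$

Take $u=1$ and $b$ with $\sigma^2(b)\le\Sigma+\varepsilon$. In the notation of the proof of Lemma 4, let $\psi(y_1)=\mathsf E[A\mid f,s,y_1]$. Up to a constant, $\mathsf E[U_b\mid O_j]$ equals $\mathsf E[A_j^b+K_j^b\mid O_j]$. The conditional convergence proved there gives
$$n^{-1}\|U_b\|_*^2\to\Delta_b:=\sigma^2(b)-\mathsf E\big(\psi(y_1)-m(p_1)\big)^2=\mathsf E[R\operatorname{Var}_ft_R]-\mathsf E\operatorname{Var}_f\psi .$$

Let $\bar\psi_r=r^{-1}\sum_{i\le r}\psi(y_i)$. Given $f$, $s$ and $R=r$, symmetry gives $r\operatorname{Cov}(t_r,\bar\psi_r)=\operatorname{Cov}(A,\psi(y_1))$. The average of this over $R$ is $\operatorname{Var}_f\psi$. So
$$\Delta_b=\mathsf E\big[R(t_R-\bar\psi_R)^2\big]\ge e^{-s_0}\,\mathsf E\big(t_1(y_1)-\psi(y_1)\big)^2,$$
where we kept only the event $R=1$.

Split $m$ into a linear function and a part orthogonal to linear functions. This shows that $t_1-m\in\mathcal T_1$ for some value of $c$. Since $y_1$ has law $\mathsf P_{\mathbf F_G}$, we get $\mathsf E(t_1-m)^2\ge\Sigma_0$. The triangle inequality gives
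$$\sqrt{\Sigma_0}\le\sigma(b)+e^{s_0/2}\sqrt{\Delta_b}.$$
Thus $\Delta_b$ stays bounded away from zero as $\varepsilon\to0$.

The estimator $\mu_b=\bar\xi^{(k)}-n^{-1}\sum_lb_lZ_l$ has error $U_b/n$ and bias $O(1/n)$. Apply Theorem 1(1), with a truncated quadratic loss, to $(\tilde\mu_n+\mu_b)/2$. We obtain a sequence with profile $G$ along which $n$ times its mean squared error is at least $\Sigma-\varepsilon-o(1)$. By the parallelogram identity, along this sequence
$$\limsup n\mathsf E(\tilde\mu_n-\mu_b)^2\le6\varepsilon,\qquad\sigma^2(b)\ge\Sigma-2\varepsilon .$$
The right side of (18) is a squared seminorm bounded by $2\mathsf EX^2$. Therefore
$$\liminf\sqrt{n\big(\operatorname{Var}\tilde\mu_n+\|\tilde\mu_n\|_*^2\big)}\ge\sqrt{\Sigma-2\varepsilon+\Delta_b}-\sqrt{12\varepsilon}.$$
This exceeds $\sqrt\Sigma$ for small $\varepsilon$. ∎

*Proof of Theorem 4.* Here $G=\delta_{(\mathbf F,\infty)}$. By Lemma 1(1), $W_G$ is the infimum of $\mathsf E_{\mathbf F}(t^0+\zeta)^2$ over a fixed family of bounded continuous $\zeta$. So $u^T\Sigma(G)u$ is upper semicontinuous in $\sigma$. It suffices to show that $V(G)=0$ at $\sigma=0$.

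At $\sigma=0$ the components are mutually singular, so $\dot f\in\{2e_1,2e_2\}$. The functional $a\mapsto\int_0^1a(p)(1-p)\,dp$ is unbounded in the norm of $L^2(p\,dp)$. Hence the second constraint in the definition of $w(g,2e_1)$ costs nothing, and $w(g,2e_1)=4g_1^2$. Similarly, $w(g,2e_2)=4g_2^2$. By (3), $\Sigma(G)=2\Sigma^{(1)}$, where $\Sigma^{(m)}$ is the covariance of $\xi$ in component $m$.

The function $H$ solves $\mathsf Ee=\mathsf Eez=0$, where $e=Y-b_0-b_1X$ and $z=X+b_1Y$. By the implicit function theorem, at $\sigma=0$ the vector $\psi=H'(\mu^{(1)})(\xi-\mu^{(1)})$ is an invertible linear transform of $(e,ez)^T$. It vanishes on the first line, so $V(G)=0$.

The limiting minimax weight is $6p-2$. Integrating its square against the covariance of the mixture gives the ACM of $\bar\xi^{(1)}$:
$$3\Sigma^{(1)}+\Sigma^{(2)}+\tfrac7{15}(\mu^{(1)}-\mu^{(2)})(\mu^{(1)}-\mu^{(2)})^T .$$
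So the ACM of $H(\bar\xi^{(1)})$ is continuous in $\sigma$, and at $\sigma=0$ it is at least $\frac7{15}\int\psi\psi^TdF^{(2)}$. On the second line, $e$ is a nonzero affine function of $x$ and $z$ is a nonconstant one. The law of $x$ has no atoms, so this matrix is nonsingular. ∎

## 8 Conclusions

Formula (2) determines the best ACM for moment parameters in the MVC model, whatever the frequencies of the levels. The ellipsoids (6) attain it without knowledge of the profile and without smoothness assumptions on the components. When the levels are rare and informative, efficiency rules out the usual delete-one jackknife, and the product form in Step 4 of the algorithm restores consistency.

The optimality is local minimax over sequences with a given profile, so prior knowledge about particular levels can still help at particular sequences. The results are asymptotic. The choice of $J$ in moderate samples is not studied here.
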